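\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[margin=1.2in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\RR}{\mathbb R}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\be}{\mathbf e}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Rank-Independent Approximation Bounds for\\ Orthogonal Low-Rank Tensor Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

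\begin{document}
\maketitle

\begin{abstract}
This work removes the rank from the approximation bound of [Yang, arXiv:2012.14594] for orthogonal low-rank tensor approximation. For an $n\times\cdots\times n$ tensor of order $d$, with $R$ terms and $t$ orthonormal factors, the ratio proved there is $R^{-(t-1)}n^{-(d-2)}$. We show that any algorithm with ratio $\rho$ for best rank-1 approximation yields the ratio $\rho/(192t^4)$ for every $R$. In particular, for fixed $d$, the ratio $\Omega((\log n/n)^{d-2})$ is attained in deterministic polynomial time. The initializer alone, which needs only SVDs, attains a fraction $1/(3n^{d-2})$ of the singular value upper bound used by Yang, and this order is optimal against that bound. Finally, when $t\ge\max\{2,d-2\}$, a randomized polynomial-time variant has a ratio independent of both $R$ and $n$ on all tensors whose best approximation captures a fixed fraction of the squared norm.
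\end{abstract}

\section{Introduction}

A canonical polyadic (CP) approximation represents a tensor by a sum of $R$ rank-1 terms. If some factor matrices are required to be orthonormal, a best approximation always exists, and the model covers joint SVD and several problems in signal separation \cite{kolda,chensaad,sorensen,guanchu}. Its computation amounts to maximizing the sum $G$ of the squared coefficients of the $R$ terms. This is NP-hard already for $R=1$ \cite{hillarlim}.

The usual solvers are alternating methods, whose theory concerns convergence to stationary points \cite{chensaad,guanchu,yangeps,huye}. Worst-case guarantees were given by Yang, first for one orthonormal factor \cite{yangeps} and then for any number $t$ of them \cite{yang}. For an $n\times\cdots\times n$ tensor $\A$ of order $d$, the main result \cite[Theorem 4.1]{yang} reads
\begin{equation}\label{eq:yang}
G\ \ge\ \frac{\Lambda}{R^{t-1}n^{d-2}}\ \ge\ \frac{G_{\max}}{R^{t-1}n^{d-2}},
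\end{equation}
where $\Lambda$ is the sum of the $R$ largest squared singular values of the mode-$d$ unfolding. We know of no later improvement of this ratio for general $R$.

Two gaps separate \eqref{eq:yang} from the rank-1 theory. The first is the factor $R^{t-1}$, which can be as large as $n^{d-1}$. The experiments in \cite[Sect.~4.2]{yang} suggested that it might be unnecessary, and this was left open. The second is that for $R=1$ the ratio $n^{-(d-2)}$ of \cite{helizhang} has been raised to $\Omega((\log n/n)^{d-2})$ \cite{so,hjlz,hhjl}. No analysis that compares $G$ only with $\Lambda$ can give such a gain.

In this work we close both gaps. The results hold for arbitrary dimensions, and in the cubical case they are as follows.
\begin{itemize}
\item A direct deterministic algorithm gives $G\ge\Lambda/(\min\{R,3\}\,n^{d-2})$ (Theorem \ref{th:direct}). This order is optimal for every $R$ and $t$ (Proposition \ref{prop:sharp}).
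\item Given any rank-1 routine with ratio $\rho$, an exchange algorithm gives
\[
G\ \ge\ \frac{\rho}{192\,t^4}\,G_{\max}
\]
(Theorem \ref{th:main}, the main result). The ratio $\Omega((\log n/n)^{d-2})$ follows for all $R$ and $t$, and any better rank-1 routine carries over in the same way.
\item If $t\ge\max\{2,d-2\}$, then for fixed $d$ and $\epsilon>0$ a randomized polynomial-time variant gives $G\ge(G_{\max}-\epsilon\|\A\|_F^2)/(768t^4)$ with high probability (Theorem \ref{th:free}).
\end{itemize}
We do not improve the worst-case ratio for $R=1$. What we show is that more terms cost only a factor depending on $t$. The natural greedy deflation does not achieve this: it can lose a factor of order $\log R$ even with an exact rank-1 routine (Sect.~\ref{sec:disc}). Our algorithm instead assigns to each candidate term a price, which estimates the loss caused by making the current terms orthogonal to it, and inserts a term whose value is well above its price.

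Several ingredients come from earlier work. The initial SVD is that of \cite{yangeps,yang}, and the polar step is the standard alternating update \cite{chensaad,guanchu}. Lemma \ref{lem:match} adapts the classical analysis of greedy matching \cite{korte}. Using an approximation algorithm to find violated dual constraints is familiar from combinatorial optimization \cite{carr}. For quadratic objectives with orthogonality constraints, semidefinite dual certificates \cite{gilman} and constant-factor algorithms \cite{nrv} are known; here the objective has degree $2d$. The Gaussian contraction in Sect.~\ref{sec:free}, and the idea of first damping the unfoldings, come from \cite{mss,ss}. Those papers, like the greedy analysis in \cite{mhg}, recover planted components under assumptions on the noise.

Sect.~\ref{sec:pre} fixes the notation and Sect.~\ref{sec:alg} describes the algorithms. The bounds are proved and discussed in Sect.~\ref{sec:analysis}, and Sect.~\ref{sec:con} concludes.

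\section{Preliminaries}\label{sec:pre}

Let $0\ne\A\in\RR^{n_1\times\cdots\times n_d}$, with $d\ge3$ and all $n_j\ge2$. Its mode-$j$ unfolding is $A_{(j)}$, and $\A\times_j\bx^\top$ is its contraction with $\bx$ in mode $j$. The remaining modes keep their labels after a contraction. For a tuple $x=(\bx_1,\ldots,\bx_d)$ we write $\A(x)=\ip{\A}{\bx_1\otimes\cdots\otimes\bx_d}$. A \emph{unit tuple} consists of unit vectors, and $\|\A\|_\sigma$ is the maximum of $|\A(x)|$ over unit tuples. For matrices, $\lambda_i(\cdot)$ is the $i$-th largest singular value, and $\|\cdot\|_2$, $\|\cdot\|_*$ are the spectral and nuclear norms. As in \cite{yang}, we work in exact arithmetic and charge the usual flop counts for SVDs.

Fix $1\le t\le d$, put $J=\{d-t+1,\ldots,d\}$, and let $R\le n_j$ for $j\in J$. For factors $U=(U_1,\ldots,U_d)$ with $U_j=[\bu_{j,1},\ldots,\bu_{j,R}]$, let $u_i=(\bu_{1,i},\ldots,\bu_{d,i})$. The problem is
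\begin{equation}\label{eq:prob}
G_{\max}=\max\ G(U):=\sum_{i=1}^R\A(u_i)^2\quad\text{s.t.}\quad U_j^\top U_j=I\ \ (j\in J),\quad \|\bu_{j,i}\|=1\ \ (j\notin J).
\end{equation}
For feasible $U$, the least squared error of a combination of the $R$ terms is $\|\A\|_F^2-G(U)$. For $j\in J$ put $\Lambda_j=\sum_{i=1}^R\lambda_i(A_{(j)})^2$, and let $\Lambda=\Lambda_d$. By Ky Fan's principle, $\Lambda_j$ is the maximum of $\|U_j^\top A_{(j)}\|_F^2$ over orthonormal $U_j$. Hence
\begin{equation}\label{eq:basic}
\|\A\|_\sigma^2\le G_{\max}\le\Lambda_j,\qquad \frac R{n_j}\|\A\|_F^2\le\Lambda_j\le\|\A\|_F^2 .
\end{equation}

We also evaluate $G$ at infeasible factors. For any $U$, define $\sigma_i$, $\bv_{j,i}$ and $Z_j$ by
\[
\sigma_i=\A(u_i),\qquad \ip{\bv_{j,i}}{\bx}=\A(\bu_{1,i},\ldots,\bu_{j-1,i},\bx,\bu_{j+1,i},\ldots,\bu_{d,i}),\qquad Z_j=[\sigma_1\bv_{j,1},\ldots,\sigma_R\bv_{j,R}].
\]
The \emph{polar step} in mode $j\in J$ replaces $U_j$ by an orthonormal polar factor $Q$ of $Z_j$. Thus $Q^\top Q=I$ and $\ip{Q}{Z_j}=\|Z_j\|_*$.

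\begin{lemma}\label{lem:polar}
Suppose that $\|U_j\|_2\le1$, and let $U'$ result from the polar step in mode $j$. Then $G(U)\le\|Z_j\|_*\le\sqrt{G(U)G(U')}$. In particular, $G(U')\ge G(U)$.
\end{lemma}
\begin{proof}
We have $G(U)=\ip{U_j}{Z_j}\le\|Z_j\|_*=\ip{Q}{Z_j}=\sum_i\sigma_i\A(u_i')$. Apply the Cauchy--Schwarz inequality.
\end{proof}

\section{Approximation Algorithms}\label{sec:alg}

The algorithm of \cite{yang} chooses the $R$ columns of a factor separately and orthogonalizes them afterwards, and its analysis pays a factor $R$ for each orthogonalization. Our first algorithm keeps the columns orthogonal from the start. The second improves its output by exchanging terms.

\subsection{A direct algorithm}

Let $a$ be the first index at which $n_1,\ldots,n_{d-1}$ attain their maximum, and put
\[
N=\prod\nolimits_{j\ne a,d}n_j .
\]
Two procedures are needed.

\paragraph{On the procedure \texttt{shift}$(j)$} Given tensors $\B_1,\ldots,\B_R$, choose $r\in\{1,\ldots,n_j\}$ that maximizes $\sum_i\|\B_i\times_j\be_{i+r}^\top\|_F^2$, where coordinate vectors are indexed modulo $n_j$. Set $\bu_{j,i}=\be_{i+r}$ and replace $\B_i$ by $\B_i\times_j\bu_{j,i}^\top$. For $j\in J$ these columns are orthonormal, because $R\le n_j$.

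\paragraph{On the procedure \texttt{match}} Given $M_1,\ldots,M_R\in\RR^{n_a\times n_b}$ with $a,b\in J$, repeat the following step $R$ times. Maximize $\bx^\top M_i\by$ over the unused indices $i$ and over unit vectors $\bx,\by$ orthogonal to the columns already chosen in modes $a,b$, respectively. Set $\bu_{a,i}=\bx$, $\bu_{b,i}=\by$, and mark $i$ as used. A step takes one SVD for each unused index.

\begin{algorithm}[ht]
\caption{Direct algorithm for \eqref{eq:prob}}\label{alg:direct}
\begin{enumerate}
\item Let $U_d$ consist of $R$ leading left singular vectors of $A_{(d)}$, and set $\B_i=\A\times_d\bu_{d,i}^\top$.
\item Complete the factors according to one of three cases.
\begin{enumerate}
\item[(i)] $a\notin J$. Run \texttt{shift}$(j)$ for all $j\ne a,d$. Normalize the remaining vectors $\B_i$ to get $\bu_{a,i}$, using any unit vector if $\B_i=0$.
\item[(ii)] $a\in J$ and $t=2$. Among the $N$ slices $C=\A(k_1,\ldots,k_{d-2},:,:)$, choose one that maximizes $\|CU_d\|_F$. Set $\bu_{j,i}=\be_{k_j}$ for $j\le d-2$. Take $R$ leading left and right singular vectors of $C$ as $U_{d-1}$ and the new $U_d$.
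\item[(iii)] $a\in J$ and $t\ge3$. Choose $b\in J\setminus\{a,d\}$. Run \texttt{shift}$(j)$ for all $j\ne a,b,d$, and apply \texttt{match} to the remaining matrices.
\end{enumerate}
\end{enumerate}
\end{algorithm}

\subsection{An exchange algorithm}

A \emph{price} is a function on tuples of the form
\[
p(x)=\mu+\sum\nolimits_{j\in J}\bx_j^\top Y_j\bx_j,\qquad \mu>0,\quad Y_j\succeq0 .
\]
Its \emph{total} is $|p|=R\mu+\sum_{j\in J}\tr Y_j$. The \emph{score} of a tuple is $s_p(x)=\A(x)^2/p(x)$, and $s_p^*$ is the largest score of a unit tuple.

The price attached to a feasible $U$ with $G(U)>0$ is defined as follows. For $j\in J$ let $S_j=\frac12(Z_jU_j^\top+U_jZ_j^\top)$, and obtain $H_j$ from $S_j$ by setting its negative eigenvalues to zero. Put
\begin{equation}\label{eq:price}
w_i=\frac1t\sum_{j\in J}\bu_{j,i}^\top H_j\bu_{j,i},\qquad Y_j=H_j+\sum_{i=1}^Rw_i\bu_{j,i}\bu_{j,i}^\top,\qquad \mu=\frac{G(U)}R .
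\end{equation}
When a new term is inserted, $H_j$ will pay for the first-order loss in the old terms, the weights $w_i$ for the interaction between modes, and $\mu$ for discarding one term.

\paragraph{On the procedure \texttt{rank1approx}} This is any routine that, for every $\B\in\RR^{n_1\times\cdots\times n_d}$, returns a unit tuple $y$ with
\begin{equation}\label{eq:rho}
\B(y)^2\ge\rho\,\|\B\|_\sigma^2 .
\end{equation}
The corresponding requirement in \cite{yang} is stated with the Frobenius norm. Appendix \ref{app} recalls a routine with an explicit $\rho$.

\paragraph{On the procedure \texttt{find\_term}$(p)$} Let $\theta$ range over those values $\mu,2\mu,4\mu,\ldots$ that do not exceed $\mu+\sum_{j\in J}\tr Y_j$. Put $L_j=(I+Y_j/\theta)^{-1/2}$ for $j\in J$ and $L_j=I$ otherwise, and define the tensor $\B_\theta$ by
\[
\B_\theta(y)=\A(L_1\by_1,\ldots,L_d\by_d).
\]
For each $\theta$, compute $y=\texttt{rank1approx}(\B_\theta)$ and set $\bx_j=L_j\by_j/\|L_j\by_j\|$. Return the tuple $x$ of largest score among those found.

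\paragraph{On the procedure \texttt{exchange}$(U,x)$} For a unit tuple $x$, define the projected columns
\[
\tilde\bu_{j,i}=\bu_{j,i}-c_{j,i}\bx_j,\quad c_{j,i}=\ip{\bu_{j,i}}{\bx_j}\quad(j\in J),\qquad \tilde\bu_{j,i}=\bu_{j,i}\quad(j\notin J).
\]
From the $R+1$ tuples $\tilde u_1,\ldots,\tilde u_R,x$, discard one on which $|\A(\cdot)|$ is smallest. Collect the others into factor matrices, and apply the polar step in each mode of $J$ in turn.

\medskip
Since $x$ is only an approximate maximizer, mixing it with a current term may give a much better tuple. This has to be excluded before an exchange. For $1\le i\le R$ and $j<l$ in $J$, the \emph{hybrid} $h^{i,j,l}$ of $(U,x)$ is the tuple whose $k$-th entry is
\[
\bx_k\ \text{ if }k\in\{j,l\},\qquad \tilde\bu_{k,i}\ \text{ if }k<j,\qquad \bu_{k,i}\ \text{ otherwise}.
\]
There are $R\binom t2$ hybrids.

\begin{algorithm}[ht]
\caption{Exchange algorithm for \eqref{eq:prob}}\label{alg:exchange}
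Start from the output $U$ of Algorithm \ref{alg:direct}, and repeat the following round.
\begin{enumerate}
\item If $\|Z_j\|_*>2G(U)$ for some $j\in J$, apply the polar step in mode $j$ and begin a new round.
\item Form the price $p$ in \eqref{eq:price}, and set $x=\texttt{find\_term}(p)$.
\item If $s_p(x)<12t^3$, stop and return $U$.
\item While some hybrid $h$ of $(U,x)$ has $s_p(h)>2s_p(x)$, normalize the entries of $h$ and take the result as the new $x$.
\item Replace $U$ by $\texttt{exchange}(U,x)$.
\end{enumerate}
\end{algorithm}

\paragraph{Computational complexity} If all $n_j=n$, the SVD and the contractions in Algorithm \ref{alg:direct} take $O(n^{d+1})$ flops, and \texttt{match} takes $O(R^2n^3)$. For $d\ge4$ the total is $O(n^{d+1})$, as for the algorithm of \cite{yang}. The following count is proved in Sect.~\ref{sec:together}.

\begin{proposition}\label{prop:cost}
Algorithm \ref{alg:exchange} stops after at most $T=1+R\log_2(3N)$ rounds. A round makes at most $\log_2(8tR)$ calls to \texttt{rank1approx} and at most $\log_2(3RN)$ replacements in step 4. All other work is polynomial in the size of $\A$.
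\end{proposition}

\section{Approximation Bound Analysis}\label{sec:analysis}

Sect.~\ref{sec:general} proves the bounds for arbitrary tensors, and Sect.~\ref{sec:disc} examines their sharpness. Sect.~\ref{sec:free} treats tensors for which $G_{\max}$ is a fixed fraction of $\|\A\|_F^2$.

\subsection{Approximation bounds for general tensors}\label{sec:general}

We begin with Algorithm \ref{alg:direct}.

\begin{lemma}\label{lem:match}
The procedure \texttt{shift}$(j)$ retains at least a fraction $1/n_j$ of $\sum_i\|\B_i\|_F^2$. The procedure \texttt{match} gives
\[
\sum_{i=1}^R(\bu_{a,i}^\top M_i\bu_{b,i})^2\ge\frac1{n_b+2(R-1)}\sum_{i=1}^R\|M_i\|_F^2 .
\]
\end{lemma}
\begin{proof}
The $n_j$ quantities compared in \texttt{shift} add up to $\sum_i\|\B_i\|_F^2$, which proves the first claim.

Before step $k$ of \texttt{match}, let $P_k,Q_k$ project onto the orthogonal complements of the columns chosen so far. Let $\Phi_k$ be the sum of $\|P_kM_iQ_k\|_F^2$ over unused $i$, so that $\Phi_{R+1}=0$. The value $\tau_k$ found in step $k$ is the largest spectral norm of these projected matrices. The selected one has rank at most $n_b$, so its removal lowers $\Phi_k$ by at most $n_b\tau_k^2$. Each of the other $R-k$ projected matrices $M$ loses
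\[
\|M\|_F^2-\|(I-\bx\bx^\top)M(I-\by\by^\top)\|_F^2=\|M^\top\bx\|^2+\|M\by\|^2-(\bx^\top M\by)^2\le2\tau_k^2 .
\]
Thus $\Phi_k-\Phi_{k+1}\le(n_b+2(R-1))\tau_k^2$. Summing over $k$ proves the second claim.
\end{proof}

\begin{theorem}[Bound for the direct algorithm]\label{th:direct}
Let $\omega=1$ in cases {\rm(i)} and {\rm(ii)}, and $\omega=1+2(R-1)/n_b$ in case {\rm(iii)}. Then $\omega\le\min\{R,3\}$, and Algorithm \ref{alg:direct} returns a feasible $U$ with
\[
G(U)\ge\frac{\Lambda}{\omega N}\ge\frac{G_{\max}}{\omega N}.
\]
\end{theorem}
\begin{proof}
Feasibility holds by construction, and the bound on $\omega$ follows from $n_b\ge\max\{2,R\}$. After step 1 we have $\sum_i\|\B_i\|_F^2=\Lambda$, so cases (i) and (iii) follow from Lemma \ref{lem:match}. In case (ii), the numbers $\|CU_d\|_F^2$ add up to $\Lambda$ over the $N$ slices. The chosen slice therefore gives $G(U)=\sum_{i\le R}\lambda_i(C)^2\ge\Lambda/N$, by Ky Fan's principle.
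\end{proof}

\begin{remark}
For $t=d$, the ratio in \cite[Theorem 4.1]{yang} is $1/(R^{d-1}\prod_{j=2}^{d-1}n_j)$. Since $N\le\prod_{j=2}^{d-1}n_j$, Theorem \ref{th:direct} gains a factor of at least $R^{d-1}/\min\{R,3\}$ in every format. For cubical tensors with $t<d$, case {\rm(i)} applies and the gain over \eqref{eq:yang} is $R^{t-1}$.
\end{remark}

We turn to Algorithm \ref{alg:exchange}. Its analysis replaces $\Lambda$ by the following upper bound.

\begin{lemma}[Prices bound the optimum]\label{lem:dual}
For every price $p$ and every feasible $U$, we have $\sum_ip(u_i)\le|p|$. Consequently $G_{\max}\le s_p^*\,|p|$.
\end{lemma}
\begin{proof}
For $j\in J$, orthonormality gives $\sum_i\bu_{j,i}^\top Y_j\bu_{j,i}\le\tr Y_j$. Moreover, $\A(u_i)^2\le s_p^*\,p(u_i)$.
\end{proof}

Three facts remain to be shown: the price \eqref{eq:price} has total $O(tG(U))$, the procedure \texttt{find\_term} approximates $s_p^*$, and a tuple of large score leads to an increase of $G$.

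\subsubsection{Analysis of the price and the exchange}

\begin{lemma}\label{lem:price}
Let $U$ be feasible, with $G=G(U)>0$ and $\|Z_j\|_*\le2G$ for all $j\in J$. Then the price \eqref{eq:price} satisfies
\[
\sigma_i^2\le w_i,\qquad \sum\nolimits_{j\in J}\bu_{j,i}^\top Y_j\bu_{j,i}=2tw_i,\qquad \tr Y_j\le3G,\qquad |p|\le4tG .
\]
\end{lemma}
\begin{proof}
Since $U_j^\top\bu_{j,i}=\be_i$, we have $\bu_{j,i}^\top S_j\bu_{j,i}=\sigma_i\ip{\bu_{j,i}}{\bv_{j,i}}=\sigma_i^2$. The first claim follows from $H_j\succeq S_j$, and the second is immediate from \eqref{eq:price}. Next, $\tr S_j=G$ and $\|S_j\|_*\le\|Z_j\|_*\le2G$, so
\[
\tr H_j=\tfrac12(\tr S_j+\|S_j\|_*)\le\tfrac32G,\qquad \sum\nolimits_iw_i\le\frac1t\sum\nolimits_{j\in J}\tr H_j\le\tfrac32G .
\]
Hence $\tr Y_j\le3G$ and $|p|\le(1+3t)G\le4tG$.
\end{proof}

\begin{lemma}\label{lem:find}
Let $p$ be any price. For each $\theta$ used in \texttt{find\_term} and each unit tuple $y$, the corresponding tuple $x$ satisfies $s_p(x)\ge\B_\theta(y)^2/\theta$. For at least one such $\theta$,
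\begin{equation}\label{eq:goodtheta}
\|\B_\theta\|_\sigma^2\ge\theta s_p^*/4 .
\end{equation}
In particular, under \eqref{eq:rho} the returned tuple has score at least $\rho s_p^*/4$.
\end{lemma}
\begin{proof}
The map $y\mapsto x$ is a bijection of the set of unit tuples. From $\|\by_j\|=1$ we get $\|L_j\by_j\|^{-2}=\bx_j^\top L_j^{-2}\bx_j$, and therefore
\[
\B_\theta(y)^2=\frac{\A(x)^2}{\Pi(x)},\qquad \Pi(x):=\prod_{j\in J}\Bigl(1+\frac{\bx_j^\top Y_j\bx_j}\theta\Bigr).
\]
Because $\theta\ge\mu$, we have $p(x)/\theta\le\Pi(x)\le e^{p(x)/\theta}$. The left inequality proves the first claim.

Let $x^*$ attain $s_p^*$. Since $\mu\le p(x^*)\le\mu+\sum_j\tr Y_j$, one of the values of $\theta$ has $r:=p(x^*)/\theta\in[1,2)$. For this value,
\[
\|\B_\theta\|_\sigma^2\ge\A(x^*)^2e^{-r}=\theta s_p^*\,re^{-r}\ge2e^{-2}\theta s_p^*\ge\theta s_p^*/4 .\qedhere
\]
\end{proof}

The next lemma is the central step.

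\begin{lemma}[Exchange inequality]\label{lem:exchange}
Let $U$ and $p$ be as in Lemma \ref{lem:price}. Let $x$ be a unit tuple with $s:=s_p(x)\ge12t^3$, and suppose that every hybrid of $(U,x)$ has score at most $2s$. Then $U'=\texttt{exchange}(U,x)$ is feasible and $G(U')\ge(1+1/R)\,G(U)$.
\end{lemma}
\begin{proof}
Write $G=G(U)$, $P=p(x)$ and $\tilde\sigma_i=\A(\tilde u_i)$. The indices $j,l$ range over $J$.

\emph{Expansion.} Replacing the entries of $u_i$ by those of $\tilde u_i$ from left to right gives
\[
\sigma_i-\tilde\sigma_i=\sum_lc_{l,i}\,\A(\tilde\bu_{1,i},\ldots,\tilde\bu_{l-1,i},\bx_l,\bu_{l+1,i},\ldots,\bu_{d,i}).
\]
The same telescoping in the first $l-1$ entries of each summand yields the identity
\[
\sigma_i-\tilde\sigma_i=\sum_lc_{l,i}\ip{\bv_{l,i}}{\bx_l}-\sum_{j<l}c_{j,i}c_{l,i}\,\A(h^{i,j,l}).
\]
Multiply by $\sigma_i$ and sum over $i$. The first part becomes
\[
\sum_l\bx_l^\top Z_lU_l^\top\bx_l=\sum_l\bx_l^\top S_l\bx_l\le\sum_l\bx_l^\top H_l\bx_l\le P .
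\]
Since $\tilde\sigma_i^2\ge\sigma_i^2-2\sigma_i(\sigma_i-\tilde\sigma_i)$, it follows that
\begin{equation}\label{eq:loss}
\sum_i\tilde\sigma_i^2\ge G-2P-2E,\qquad E:=\sum_i|\sigma_i|\sum_{j<l}|c_{j,i}c_{l,i}|\,|\A(h^{i,j,l})| .
\end{equation}

\emph{The remainder.} Each entry of $h=h^{i,j,l}$ has the form $\mathbf h_k=\alpha_k\bx_k+\beta_k\bu_{k,i}$ with $|\alpha_k|,|\beta_k|\le1$. The number $\sqrt{p(h)}$ is the Euclidean norm of $(\sqrt\mu,(Y_k^{1/2}\mathbf h_k)_{k\in J})$. The triangle inequality and Lemma \ref{lem:price} give $\sqrt{p(h)}\le\sqrt P+\sqrt{2tw_i}$. By the hypothesis on hybrids,
\[
|\A(h^{i,j,l})|\le\sqrt{2s}\,\bigl(\sqrt P+\sqrt{2tw_i}\bigr).
\]
Put $\gamma_i=\sum_jc_{j,i}^2$. Then $2\sum_{j<l}|c_{j,i}c_{l,i}|\le(t-1)\gamma_i$. Orthonormality gives $\sum_i\gamma_i\le t$, and \eqref{eq:price} gives $\sum_iw_i\gamma_i\le P$. By Cauchy--Schwarz, $\sum_i\gamma_i\sqrt{w_i}\le\sqrt{tP}$. Using $|\sigma_i|\le\sqrt{w_i}$, we obtain
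\[
2E\le(t-1)\sqrt{2s}\sum_i\gamma_i\sqrt{w_i}\bigl(\sqrt P+\sqrt{2tw_i}\bigr)\le(2+\sqrt2)(t-1)\sqrt{ts}\,P\le\frac{t-1}t\,sP .
\]
The last step uses $(2+\sqrt2)^2<12$ and $s\ge12t^3$.

\emph{The gain.} We have $\A(x)^2=sP$, $s/t\ge12$ and $P\ge G/R$. So \eqref{eq:loss} implies
\[
\A(x)^2+\sum_i\tilde\sigma_i^2\ge G+\Bigl(\frac st-2\Bigr)P\ge\Bigl(1+\frac{10}R\Bigr)G .
\]
Discarding the smallest of these $R+1$ squares leaves at least $\frac{R+10}{R+1}G\ge(1+1/R)G$.

\emph{Feasibility.} For $j\in J$, the matrix $X_j=[\tilde\bu_{j,1},\ldots,\tilde\bu_{j,R},\bx_j]$ satisfies
\[
X_jX_j^\top=(I-\bx_j\bx_j^\top)U_jU_j^\top(I-\bx_j\bx_j^\top)+\bx_j\bx_j^\top\preceq I .
\]
Its spectral norm is thus at most one, also after a column is deleted. By Lemma \ref{lem:polar}, the polar steps make these factors orthonormal without decreasing $G$. The factors outside $J$ have unit columns throughout.
\end{proof}

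\subsubsection{The main bound}\label{sec:together}

Normalizing a hybrid $h$ with $\A(h)\ne0$ does not lower its score. Indeed, $0<\|\mathbf h_k\|\le1$ for all $k$, and normalization multiplies $\A(h)^2$ by $\prod_k\|\mathbf h_k\|^{-2}$ and $p(h)$ by at most this number.

\begin{proof}[Proof of Proposition \ref{prop:cost}]
Initially $G(U)\ge G_{\max}/(3N)$, by Theorem \ref{th:direct}. As long as this holds, \eqref{eq:basic} gives $s_p^*\le\|\A\|_\sigma^2/\mu\le3RN$. Step 4 starts with a score above one and each replacement more than doubles it, so there are at most $\log_2(3RN)$ replacements.

A round ending in step 1 multiplies $G$ by more than $4$, by Lemma \ref{lem:polar}. A round ending in step 5 multiplies it by at least $1+1/R\ge2^{1/R}$, by Lemma \ref{lem:exchange}. Both preserve feasibility, so at most $R\log_2(3N)$ rounds precede the last one. Finally, Lemma \ref{lem:price} gives $\mu+\sum_j\tr Y_j\le4tR\mu$, so \texttt{find\_term} uses at most $\log_2(8tR)$ values of $\theta$.
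\end{proof}

\begin{theorem}[Rank-independent approximation bound]\label{th:main}
Let $1\le t\le d$ and $1\le R\le\min_{j\in J}n_j$, and let \texttt{rank1approx} satisfy \eqref{eq:rho}. Then Algorithm \ref{alg:exchange} returns a feasible $U$ with
\[
G(U)\ \ge\ \max\Bigl\{\frac{\rho}{192\,t^4}\,G_{\max},\ \frac{\Lambda}{\omega N}\Bigr\}.
\]
\end{theorem}
\begin{proof}
The objective never decreases, so the second bound follows from Theorem \ref{th:direct}. In the last round, Lemma \ref{lem:find} and the stopping rule give $\rho s_p^*/4<12t^3$. By Lemmas \ref{lem:dual} and \ref{lem:price},
\[
G_{\max}\le s_p^*\,|p|\le\frac{48t^3}\rho\cdot4t\,G(U).\qedhere
\]
\end{proof}

With the routine in Appendix \ref{app}, we obtain an explicit ratio.

\begin{corollary}\label{cor:log}
Let $D$ index the $d-2$ smallest of the dimensions $n_1,\ldots,n_d$. For all $R$ and $t$, problem \eqref{eq:prob} has a deterministic polynomial-time algorithm with ratio
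\[
\frac1{192\,t^4}\prod_{j\in D}\frac{3\log_2n_j}{8n_j}.
\]
For cubical tensors of fixed order, this exceeds the ratio in \eqref{eq:yang} by a factor $\Omega(R^{t-1}\log^{d-2}n)$.
\end{corollary}

\subsection{Discussions}\label{sec:disc}

\paragraph{Sharpness of Theorem \ref{th:direct}} Put $\kappa_2=1$ and $\kappa_m=100\,m\ln m$ for $m\ge3$. For all $m\ge2$ and $n_1,\ldots,n_m\ge2$, there is a nonzero $\cC\in\RR^{n_1\times\cdots\times n_m}$ with
\begin{equation}\label{eq:ktc}
\|\cC\|_\sigma^2\le\kappa_m\,\frac{\max_jn_j}{\prod_jn_j}\,\|\cC\|_F^2 .
\end{equation}
For $m=2$ take a rectangular identity matrix. For $m\ge3$ this is \cite[Theorem 1.1]{ktc}; see also \cite{lnsu}. Part (b) below determines, up to a factor depending only on $d$, the best rank-$R$ approximation ratio of a tensor space, whose study was proposed in \cite[Sect.~6]{yang}.

\begin{proposition}\label{prop:sharp}
Let $m_1\ge m_2$ be the two largest dimensions, and put $\psi=\min\{R,m_2\}\,m_1/\prod_jn_j$. For all $R$ and $t$,
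\[
{\rm(a)}\quad\frac1{\omega N}\le\min_{\A\ne0}\frac{G_{\max}}\Lambda\le\frac{\kappa_{d-1}}N,\qquad\qquad
{\rm(b)}\quad\frac\psi3\le\min_{\A\ne0}\frac{G_{\max}}{\|\A\|_F^2}\le\kappa_d\,\psi .
\]
\end{proposition}
\begin{proof}
(a) The lower bound is Theorem \ref{th:direct}. For the upper bound take $\A=\cC\otimes\be_1$, where $\cC$ satisfies \eqref{eq:ktc} with $m=d-1$. Then $\Lambda=\|\A\|_F^2=\|\cC\|_F^2$, while $G(U)\le\|\cC\|_\sigma^2\sum_i\ip{\be_1}{\bu_{d,i}}^2\le\|\cC\|_\sigma^2$ for all feasible $U$.

(b) Suppose first that $t\ge2$, or that $n_d$ is not the unique largest dimension. After permuting the modes in $J$, we may assume $n_a=m_1$ and $R\le n_d\le m_2$. Theorem \ref{th:direct} and \eqref{eq:basic} give $G_{\max}\ge R\|\A\|_F^2/(3n_dN)=\psi\|\A\|_F^2/3$. In the remaining case $t=1$ and $n_d=m_1$. Use only $\min\{R,m_2\}$ terms, and require another mode of dimension $m_2$ to be orthonormal too. The case just treated gives the same bound, and the solution extends to a feasible point of \eqref{eq:prob} with no smaller value.

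If $R\le m_2$, the upper bound follows from $G_{\max}\le R\|\A\|_\sigma^2$ and \eqref{eq:ktc}. If $R>m_2$, then $n_d=m_1$, $n_a=m_2$ and $\psi=1/N$, so the tensor in (a) applies.
\end{proof}

The factor $\omega$ cannot be omitted. Let $d=t$ be odd and $n_j=R=2$. Identify $\bx_j\in\RR^2$ with $z_j\in\mathbb C$, and let $\A(x)=\operatorname{Re}(z_1\cdots z_d)$. Then $\Lambda=2^{d-1}=\omega N$. The second column of an orthonormal factor is $\pm\sqrt{-1}$ times the first, so $G(U)=|z_1\cdots z_d|^2=1$ for every feasible $U$. Thus $G_{\max}=\Lambda/(\omega N)$.

\paragraph{Sharpness of Theorem \ref{th:main}} A ratio valid for all $R$ is valid for $R=1$. Hence the best polynomial-time ratio that is independent of $R$ agrees with the best rank-1 ratio up to the factor $192t^4$. There is also a converse for each given $R$, at the cost of larger dimensions.

\begin{proposition}
Fix $R$ and $t$. One call to an algorithm with ratio $\gamma$ for \eqref{eq:prob} in the format $Rn_1\times\cdots\times Rn_d$ yields \eqref{eq:rho} with $\rho=\gamma$ in the format $n_1\times\cdots\times n_d$.
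\end{proposition}
\begin{proof}
Let $\A$ be the block diagonal sum of $R$ copies of $\B\ne0$. Using one term per block shows that $G_{\max}\ge R\|\B\|_\sigma^2$. So some returned tuple $x$ has $\A(x)^2\ge\gamma\|\B\|_\sigma^2$. Split it into blocks $x^1,\ldots,x^R$. Then $\A(x)=\sum_r\B(x^r)$, and $\sum_r\prod_j\|\bx_j^r\|\le\sum_r\|\bx_1^r\|\|\bx_2^r\|\le1$. Hence one of the blocks, after normalization, is a unit tuple $y$ with $|\B(y)|\ge|\A(x)|$.
\end{proof}

\paragraph{Greedy deflation is not enough} Consider the method that repeatedly takes an exact best rank-1 term orthogonal, in all modes, to the earlier terms. Let $d=t=3$, let $(\varepsilon_{ki})$ be an $R\times R$ Hadamard matrix, and define $\A\in\RR^{R\times2R\times2R}$ by
\[
\A=\sum_{k=1}^R\sqrt{2/k}\;\be_k\otimes\be_k\otimes\be_k+\sum_{i=1}^R\mathbf f_i\otimes\be_{R+i}\otimes\be_{R+i},\qquad \mathbf f_i=\sum_{k=1}^R\frac{\varepsilon_{ki}}k\,\be_k .
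\]
If one $\bz_\alpha$ is strictly longest in a tensor $\sum_\alpha\bz_\alpha\otimes\be_\alpha\otimes\be_\alpha$, its term is the unique best rank-1 approximation. After $\be_1,\ldots,\be_{k-1}$ have been projected out, $\mathbf f_i$ has squared norm $\sum_{l=k}^Rl^{-2}<2/k$. So the method selects the terms of the first sum in order, and obtains $G=2\ell$ with $\ell=\sum_{k\le R}1/k$. However, $U_1=(\varepsilon_{ki})/\sqrt R$ and $\bu_{2,i}=\bu_{3,i}=\be_{R+i}$ give $G=\ell^2$. The greedy ratio is therefore at most $2/\ln R$.

\paragraph{A convex relaxation} Convex relaxations for rank $R$ were also asked for in \cite[Sect.~6]{yang}. Let $\Delta$ be the infimum of $|p|$ over all prices with $\A(x)^2\le p(x)$ for every unit tuple $x$. This is a convex, semi-infinite program in $(\mu,Y_j)$, and
\[
G_{\max}\le\Delta\le48\,t^4\,G_{\max}.
\]
The left inequality is Lemma \ref{lem:dual}. For the right one, let $U$ be optimal. Then $\|Z_j\|_*=G_{\max}$ by Lemma \ref{lem:polar}, so Lemma \ref{lem:price} applies to its price $p$. A tuple attaining $s_p^*$ has no hybrid of larger score, so Lemma \ref{lem:exchange} forces $s_p^*<12t^3$. Thus $12t^3p$ is admissible, and its total is at most $48t^4G_{\max}$.

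\subsection{A dimension-free bound for tensors with a substantial orthogonal part}\label{sec:free}

Let $t\ge2$ and $n=\max_jn_j$. Suppose that a deterministic polynomial-time rank-1 routine with ratio $\rho_0$ is available for the format $n_1\times\cdots\times n_{d-t}$ of the non-orthonormal modes. If $t\ge d-2$, this format has order at most two and we take $\rho_0=1$. We show that, up to an additive error, the dimensions of the orthonormal modes do not affect the ratio.

A \emph{trial} on a tensor $\B$ starts from $\cC=\B$ and performs the following step for $l=d,d-1,\ldots,d-t+2$. For $\mathcal X\in\RR^{n_1\times\cdots\times n_{l-2}}$ (a scalar if $l=2$), let $M(\mathcal X)\in\RR^{n_{l-1}\times n_l}$ be the contraction of $\cC$ with $\mathcal X$. Draw $\mathcal X$ with independent standard Gaussian entries, and compute a leading singular pair $(\by,\bz)$ of $M(\mathcal X)$. Set $\by_l=\bz$ and contract $\cC$ with it. In the last step, also set $\by_{l-1}=\by$ and contract with it. The trial ends by applying the $\rho_0$-routine to the remaining tensor, which completes a unit tuple $y$.

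The proof of the next lemma follows the Gaussian rounding argument of \cite{mss,ss}. It uses the bound \cite[Theorem 1.5]{tropp}: for $k_1\times k_2$ matrices $M_i$ with $\|\sum_iM_iM_i^\top\|_2,\|\sum_iM_i^\top M_i\|_2\le\nu^2$ and independent standard Gaussians $\xi_i$,
\begin{equation}\label{eq:tropp}
\mathsf{Prob}\Bigl\{\Bigl\|\sum\nolimits_i\xi_iM_i\Bigr\|_2\ge r\Bigr\}\le(k_1+k_2)\,e^{-r^2/(2\nu^2)} .
\end{equation}

\begin{lemma}\label{lem:trial}
Let $K\ge1$ and $\B\ne0$, and suppose that $\|B_{(j)}\|_2^2\le K\|\B\|_\sigma^2$ for all $j\in J$. With probability at least $(4n)^{-33t^3K}$, a trial returns $y$ with $\B(y)^2\ge\rho_0\|\B\|_\sigma^2/4$.
\end{lemma}
\begin{proof}
Put $\nu=\sqrt K\|\B\|_\sigma$, $r=\nu\sqrt{2\ln(4n)}$ and $\xi_*=4t\sqrt{2K\ln(4n)}$. Consider step $l$, conditionally on the earlier steps. Contraction with a unit vector does not increase the spectral norms of the other unfoldings. Since $l-1,l\in J$, we have $\|C_{(l-1)}\|_2,\|C_{(l)}\|_2\le\nu$.

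Choose a unit rank-1 tensor $\mathcal W_0$ with $\|M(\mathcal W_0)\|_2=\|\cC\|_\sigma$, and extend it to an orthonormal basis $\mathcal W_0,\mathcal W_1,\ldots$. With $M_i=M(\mathcal W_i)$, we have $M(\mathcal X)=\sum_{i\ge0}\xi_iM_i$ for independent standard Gaussians $\xi_i$. Moreover,
\[
\sum\nolimits_{i\ge0}M_iM_i^\top=C_{(l-1)}C_{(l-1)}^\top,\qquad \sum\nolimits_{i\ge0}M_i^\top M_i=C_{(l)}C_{(l)}^\top .
\]
By \eqref{eq:tropp}, $\|\sum_{i\ge1}\xi_iM_i\|_2\le r$ with probability at least $1/2$. Independently, $\xi_0\ge\xi_*$ with probability at least $\frac{\xi_*}{\sqrt{2\pi}(1+\xi_*^2)}e^{-\xi_*^2/2}\ge e^{-\xi_*^2}$, because $\xi_*\ge2$. So both events occur with probability at least $(4n)^{-33t^2K}$. When they do,
\[
\xi_0\,\by^\top M_0\bz\ge\|M(\mathcal X)\|_2-r\ge\xi_0\|\cC\|_\sigma-2r .
\]
As $\mathcal W_0$ has rank one, contraction with $\bz$, or with both $\by$ and $\bz$, then lowers $\|\cC\|_\sigma$ by at most $2r/\xi_*=\|\B\|_\sigma/(2t)$. With the stated probability this happens in all $t-1$ steps, and the remaining tensor has spectral norm at least $\|\B\|_\sigma/2$.
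\end{proof}

The tensor $\A$ itself need not satisfy the hypothesis of Lemma \ref{lem:trial}. A small increase of the price enforces it for the one tensor $\B_\theta$ that matters.

\begin{theorem}\label{th:free}
Let $t\ge2$ and $\epsilon,\eta\in(0,1)$. There is a randomized algorithm that returns a feasible $U$ such that, with probability at least $1-\eta$,
\[
G(U)\ \ge\ \frac{\rho_0}{768\,t^4}\Bigl(G_{\max}-\epsilon\max_{j\in J}\Lambda_j\Bigr).
\]
Its running time is $n^{O(t^4/\epsilon)}\log(2/\eta)$ times a polynomial in the size of $\A$. In particular, if also $t\ge d-2$ and $G_{\max}\ge2\epsilon\|\A\|_F^2$, then $G(U)\ge G_{\max}/(1536\,t^4)$ with this probability.
\end{theorem}
\begin{proof}
Put $\delta=\epsilon\rho_0/(192t^4)$ and $K=4t/\epsilon$. Run Algorithm \ref{alg:exchange} with two changes in step 2. First, apply \texttt{find\_term} to the price $p'\ge p$ with the same $\mu$ and the matrices
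\[
Y_j'=Y_j+\delta A_{(j)}A_{(j)}^\top .
\]
Second, let \texttt{rank1approx} return the best of $\lceil(4n)^{33t^3K}\ln(T/\eta)\rceil$ independent trials. Steps 3--5 still use $p$.

The bounds on the numbers of rounds and replacements in Proposition \ref{prop:cost} did not depend on how $x$ was found, so they remain valid. By \eqref{eq:basic} and Theorem \ref{th:direct}, $\|\A\|_F^2\le3Nn_d\,\mu$. Hence $\sum_j\tr Y_j'\le(3tR+3Nn_d)\mu$, and only logarithmically many $\theta$ are used. This gives the running time.

Consider a round that reaches step 2 with $s_{p'}^*\ge192t^3/\rho_0$. The value of $\theta$ in \eqref{eq:goodtheta}, applied to $p'$, has $\|\B_\theta\|_\sigma^2\ge48t^3\theta/\rho_0$. All $L_k$ have spectral norm at most one, and $(\delta/\theta)A_{(j)}A_{(j)}^\top\preceq L_j^{-2}$ for $j\in J$. Therefore
\[
\|(B_\theta)_{(j)}\|_2^2\le\|L_jA_{(j)}A_{(j)}^\top L_j\|_2\le\theta/\delta\le K\|\B_\theta\|_\sigma^2\qquad(j\in J).
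\]
By Lemma \ref{lem:trial}, with conditional probability at least $1-\eta/T$ some trial gives $\B_\theta(y)^2\ge12t^3\theta$. Then $s_p(x)\ge s_{p'}(x)\ge12t^3$ by Lemma \ref{lem:find}, and the algorithm does not stop in this round.

There are at most $T$ rounds. So with probability at least $1-\eta$, the last one has $s_{p'}^*<192t^3/\rho_0$. For an optimal $U^*$, Lemmas \ref{lem:dual} and \ref{lem:price} and Ky Fan's principle then give
\[
G_{\max}\le s_{p'}^*\sum_ip'(u_i^*)\le\frac{192t^3}{\rho_0}\Bigl(4t\,G(U)+\delta\sum_{j\in J}\Lambda_j\Bigr)\le\frac{768t^4}{\rho_0}\,G(U)+\epsilon\max_{j\in J}\Lambda_j .
\]
The last assertion follows from $\rho_0=1$ and $\Lambda_j\le\|\A\|_F^2$.
\end{proof}

The results for nearly orthogonal tensors in \cite[Sect.~4.3]{yang} recover the factors, but they require distinct weights and sufficiently small noise. Theorem \ref{th:free} concerns only the objective value. It needs no separation of the weights, and the residual may carry any fixed fraction less than one of $\|\A\|_F^2$.

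\section{Conclusions}\label{sec:con}

The factor $R^{t-1}$ in the bound of \cite{yang} is not inherent in the problem. A direct algorithm replaces it by a constant of at most $3$, which gives the optimal order against the singular value bound. Against the true optimum, the exchange algorithm matches any rank-1 algorithm up to the factor $192t^4$, for all ranks and dimensions. These guarantees concern the maximization form \eqref{eq:prob} and are not relative bounds on the residual. We have not tested the algorithms numerically. We also do not know the best dependence on $t$ in Theorem \ref{th:main}, or the exact constants in Proposition \ref{prop:sharp}.

\begin{thebibliography}{99}\small
\bibitem{carr} R. Carr and S. Vempala. Randomized metarounding. \emph{Random Structures Algorithms}, 20:343--352, 2002.
\bibitem{chensaad} J. Chen and Y. Saad. On the tensor SVD and the optimal low rank orthogonal approximation of tensors. \emph{SIAM J. Matrix Anal. Appl.}, 30:1709--1734, 2009.
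\bibitem{gilman} K. Gilman, S. Burer, and L. Balzano. A semidefinite relaxation for sums of heterogeneous quadratic forms on the Stiefel manifold. arXiv:2205.13653.
\bibitem{guanchu} Y. Guan and D. Chu. Numerical computation for orthogonal low-rank approximation of tensors. \emph{SIAM J. Matrix Anal. Appl.}, 40:1047--1065, 2019.
\bibitem{hhjl} S. He, H. Hu, B. Jiang, and Z. Li. Approximating tensor norms via sphere covering: Bridging the gap between primal and dual. arXiv:2302.14219.
\bibitem{hjlz} S. He, B. Jiang, Z. Li, and S. Zhang. Probability bounds for polynomial functions in random variables. \emph{Math. Oper. Res.}, 39:889--907, 2014.
\bibitem{helizhang} S. He, Z. Li, and S. Zhang. Approximation algorithms for homogeneous polynomial optimization with quadratic constraints. \emph{Math. Program.}, 125:353--383, 2010.
\bibitem{hillarlim} C. J. Hillar and L.-H. Lim. Most tensor problems are NP-hard. \emph{J. ACM}, 60:45, 2013.
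\bibitem{huye} S. Hu and K. Ye. Linear convergence of an alternating polar decomposition method for low rank orthogonal tensor approximations. \emph{Math. Program.}, 199:1305--1364, 2023.
\bibitem{kolda} T. G. Kolda. Orthogonal tensor decompositions. \emph{SIAM J. Matrix Anal. Appl.}, 23:243--255, 2001.
\bibitem{korte} B. Korte and D. Hausmann. An analysis of the greedy heuristic for independence systems. \emph{Ann. Discrete Math.}, 2:65--74, 1978.
\bibitem{ktc} K. Kozhasov and J. Tonelli-Cueto. Probabilistic bounds on best rank-one approximation ratio. arXiv:2201.02191.
\bibitem{lnsu} Z. Li, Y. Nakatsukasa, T. Soma, and A. Uschmajew. On orthogonal tensors and best rank-one approximation ratio. \emph{SIAM J. Matrix Anal. Appl.}, 39:400--425, 2018.
\bibitem{mss} T. Ma, J. Shi, and D. Steurer. Polynomial-time tensor decompositions with sum-of-squares. FOCS 2016; arXiv:1610.01980.
\bibitem{mhg} C. Mu, D. Hsu, and D. Goldfarb. Greedy approaches to symmetric orthogonal tensor decomposition. arXiv:1706.01169.
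\bibitem{nrv} A. Naor, O. Regev, and T. Vidick. Efficient rounding for the noncommutative Grothendieck inequality. STOC 2013; arXiv:1210.7656.
\bibitem{ss} T. Schramm and D. Steurer. Fast and robust tensor decomposition with applications to dictionary learning. COLT 2017; arXiv:1706.08672.
\bibitem{so} A. M.-C. So. Deterministic approximation algorithms for sphere constrained homogeneous polynomial optimization problems. \emph{Math. Program.}, 129:357--382, 2011.
\bibitem{sorensen} M. S{\o}rensen, L. De Lathauwer, P. Comon, S. Icart, and L. Deneire. Canonical polyadic decomposition with a columnwise orthonormal factor matrix. \emph{SIAM J. Matrix Anal. Appl.}, 33:1190--1213, 2012.
\bibitem{tropp} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12:389--434, 2012.
\bibitem{yangeps} Y. Yang. The epsilon-alternating least squares for orthogonal low-rank tensor approximation and its global convergence. \emph{SIAM J. Matrix Anal. Appl.}, 41:1797--1825, 2020.
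\bibitem{yang} Y. Yang. On approximation algorithm for orthogonal low-rank tensor approximation. arXiv:2012.14594.
\end{thebibliography}

\appendix
\section{An Explicit \texttt{rank1approx} Procedure}\label{app}

The following is the sphere covering method of \cite{so,hhjl}. It is not new, and we include it only to make the constant in Corollary \ref{cor:log} explicit.

\begin{lemma}
With $D$ as in Corollary \ref{cor:log}, there is a deterministic polynomial-time routine that satisfies \eqref{eq:rho} with $\rho=\prod_{j\in D}3\log_2n_j/(8n_j)$.
\end{lemma}
\begin{proof}
For $m\ge2$ put $k=\lceil\log_2m\rceil$, and split the coordinates of $\RR^m$ into $\lceil m/k\rceil\le2m/k$ blocks of size at most $k$. Let $\mathcal H_m$ consist of the vectors $\bz/\|\bz\|$, where $\bz\ne0$ is an integer vector supported on one block with $\|\bz\|_1\le3k/2$. Since $\sum_{\bz\in\mathbb Z^k}2^{-\|\bz\|_1}=3^k$, a block contributes at most $2^{3k/2}3^k\le9^k$ vectors. Thus $|\mathcal H_m|\le m^8$.

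Any $\bv\ne0$ has a block $\bv'$ with $\|\bv'\|^2\ge k\|\bv\|^2/(2m)$. Round the entries of $\sqrt k\,\bv'/\|\bv'\|$ to the nearest integers. The result $\bz$ is at distance at most $\sqrt k/2$ from this vector and has $\|\bz\|_1\le3k/2$. So $\bz\ne0$, and its angle with $\bv'$ is at most $\pi/6$. Hence some $\by\in\mathcal H_m$ satisfies $\ip{\bv}{\by}^2\ge3k\|\bv\|^2/(8m)$.

Start from a unit tuple attaining $\|\B\|_\sigma$. By multilinearity, its entries in the modes $j\in D$ can be replaced one at a time by members of $\mathcal H_{n_j}$, each replacement retaining at least a fraction $3\log_2n_j/(8n_j)$ of the squared value. It therefore suffices to enumerate $\prod_{j\in D}\mathcal H_{n_j}$, optimize the two remaining modes by an SVD, and return the best tuple.
\end{proof}

\end{document}
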